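# An Elementary Verification of the Geometric Solution for Guarding a Target from Heterogeneous Cooperative Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the equilibrium theorem of Lee, Das, Shishika, and Bakolas for a game in which one defender captures several slower attackers in a prescribed order. Their proof rests on second-order sensitivity analysis of a nonconvex program for the capture points. Ours uses a triangular linear system and the triangle inequality, with no multipliers, constraint qualifications, or second derivatives. Consider a state before capture at which the optimal capture points are unique and lie outside the convex target. We show that the optimal value is continuously differentiable at that state, in the pointwise (strict) sense, and solves the Isaacs equation there. On a line, consecutive capture points must also be distinct. We prove the saddle-point inequalities from every initial state, for all strategy pairs that generate a trajectory on which every attacker is captured. Exact examples show that these qualifications, which the original statement leaves unstated, are needed.

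## I. Introduction

Many target guarding games are solved by the geometric method of Isaacs [1]. One finds the best capture point that the attacker can reach safely, and both players head for it. Writing down this solution is usually much easier than verifying it.

For a single attacker, several verifications are available. Convex targets have been treated through the Isaacs equation [2] and parametric optimization [3], and nonconvex costs through generalized gradients and viscosity solutions [4]. Direct geometric arguments appear in [5]–[7]. All of these works concern games with a convex safe-reachable region.

Convexity is lost when one defender must capture several cooperating attackers in succession. Games with two opponents have been studied in [8]–[11]. Lee, Das, Shishika, and Bakolas [12] allow any number of attackers, with different speeds and weights. Their main result [12, Theorem 2] concerns states where the capture-point program has a unique solution whose points lie outside the target. It says that the optimal value is continuously differentiable there and solves the Isaacs equation, and that heading for the capture points is an equilibrium.

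The only earlier proof known to us is the one in [12], which applies a sensitivity theorem of Fiacco [13]. That theorem requires smooth constraints, independent constraint gradients, strict complementarity, and a second-order sufficient condition. In [12], the first three are drawn from a remark stated without proof, and the fourth is inferred from uniqueness of the minimizer.

The contributions of this paper are as follows:

(i) We write the feasible set as the image of the state under a fixed compact family of matrices. The differentiability claim then reduces to a two-sided comparison.

(ii) We obtain the Isaacs equation and the saddle-point inequalities from one observation. Optimal capture points stay feasible when the attackers' policy is run forward in time, and also when the defender's policy is run backward.

(iii) We identify the qualifications that the theorem needs. Continuous differentiability holds at the given state, off the capture set, but can fail on every neighborhood of it. In dimension one, it also requires distinct consecutive capture points. The saddle-point inequalities concern strategy pairs that generate terminating trajectories, and such trajectories need not exist.

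Some ingredients are classical. The comparison in (i) is the envelope argument of Danskin [14] and Clarke [15], which we carry out in full. Describing a capture point by the attacker's heading is standard for one attacker (see, e.g., [4]). We also parametrize the defender's headings, which makes the description linear in the state.

The forward half of (ii) is Isaacs' observation that a straight run within the safe-reachable region is safe. Testing a value function backward in time is a familiar device in nonsmooth optimal control [16]. The closest argument we know in target guarding is that of Ivanov and Koshkin [7]. It also uses the triangle inequality, but treats one attacker and needs convexity and positive capture radii.

Section II describes the game, and Section III recalls the solution proposed in [12]. Section IV contains the entire proof. Section V gives the examples behind (iii), and Section VI concludes.

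## II. Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal U$ for the closed unit ball of $\mathbb R^n$, and $[m]=\{1,\dots,m\}$. A function $V$ is *continuously differentiable at the point* $\mathbf x$ (also called strictly differentiable) if, for some vector $\xi$,

$$V(\mathbf y)-V(\mathbf z)=\xi^\top(\mathbf y-\mathbf z)+o(\|\mathbf y-\mathbf z\|)\quad\text{as }\mathbf y,\mathbf z\to\mathbf x. \tag{1}$$

In that case $\nabla V(\mathbf x)=\xi$, and $\nabla V(\mathbf y)\to\xi$ as $\mathbf y\to\mathbf x$ through points of differentiability. If (1) holds at every point of an open set, then $V$ is of class $C^1$ on that set.

### B. Problem Statement

The game is that of [12]. A team $A$ of attackers $A_1,\dots,A_m$ and a defender $D$ move in $\mathbb R^n$. The state $\mathbf x=(x_{A_1},\dots,x_{A_m},x_D)$ obeys

$$\dot{\mathbf x}=F(u,v)=(\nu_1u_1,\dots,\nu_mu_m,v),\qquad \mathbf x(t_0)=\mathbf x^0, \tag{2}$$

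where $u_i,v\in\mathcal U$ and $\nu_i\in(0,1)$. The target is a nonempty set $\mathcal T=\{z:h(z)\le0\}$, where $h$ is convex and of class $C^1$. (In [12], $h$ is of class $C^2$.)

Attacker $A_i$ is captured at time $t_i=\inf\{t\ge t_{i-1}:\mathbf x(t)\in\mathcal C_i\}$, where

$$\mathcal C_i=\{\mathbf x:\ x_{A_i}=x_D,\ h(x_{A_i})>0\}.$$

Given weights $\theta_i>0$, the attackers minimize and the defender maximizes

$$J=\sum_{i=1}^m\theta_i\,h(x_{A_i}(t_i)).$$

A *trajectory* is an absolutely continuous path that satisfies (2) almost everywhere. A *play* is a trajectory with $t_m<\infty$, so that $J$ is defined. A player *follows* a feedback strategy if its control agrees with that feedback at almost every time. A pair of feedback strategies is *admissible* at $\mathbf x^0$ if some play from $\mathbf x^0$ follows both. If there are several such plays, $J(\gamma_A,\gamma_D;\mathbf x^0)$ may be evaluated on any of them.

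**Problem 1.** Verify that the policies $(\gamma_A^\star,\gamma_D^\star)$ of [12] satisfy

$$J(\gamma_A^\star,\gamma_D;\mathbf x^0)\le J(\gamma_A^\star,\gamma_D^\star;\mathbf x^0)\le J(\gamma_A,\gamma_D^\star;\mathbf x^0) \tag{3}$$

whenever the pairs involved are admissible at $\mathbf x^0$.

## III. Preliminary: The Geometric Solution

This section recalls definitions from [12]. No result of that paper is used.

For candidate capture points $\mathbf p=(p_1,\dots,p_m)$, put $p_0=x_D$ and let

$$\ell_i=\sum_{k=1}^i\|p_k-p_{k-1}\|$$

be the length of the defender's route to $p_i$. We call $\mathbf p$ *nondegenerate* if $p_k\ne p_{k-1}$ for all $k\in[m]$. The capture-point program is

$$\min_{\mathbf p}\ f(\mathbf p)=\sum_{i=1}^m\theta_ih(p_i)\qquad\text{s.t.}\qquad \frac{\|p_i-x_{A_i}\|}{\nu_i}\le\ell_i,\quad i\in[m]. \tag{P}$$

Denote its feasible set, optimal value, and set of minimizers by $\mathcal A(\mathbf x)$, $V(\mathbf x)$, and $\mathcal S(\mathbf x)$. Let

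$$\mathcal X=\{\mathbf x:\ h(p_i)>0\text{ for all }\mathbf p\in\mathcal S(\mathbf x),\ i\in[m]\}.$$

At the state $\mathbf x$, the policies $\gamma_A^\star$ and $\gamma_D^\star$ select some $\mathbf p\in\mathcal S(\mathbf x)$ and apply

$$u_i^\star=\frac{p_i-x_{A_i}}{\|p_i-x_{A_i}\|},\qquad v^\star=\frac{p_1-x_D}{\|p_1-x_D\|}. \tag{4}$$

To define them everywhere, we set $u_i^\star=0$ if $p_i=x_{A_i}$, and let $v^\star$ be any unit vector if $p_1=x_D$.

During the $i$-th phase $[t_{i-1},t_i]$, the same construction is applied to the remaining agents, whose state is $\mathbf x_{i:m}=(x_{A_i},\dots,x_{A_m},x_D)$. The corresponding optimal value is $V^{(i)}$, with $V^{(1)}=V$ and $V^{(m+1)}=0$. We have not normalized the weights, so every statement about $V$ applies to each $V^{(i)}$, $i\in[m]$.

The Hamiltonian is $H(\xi,u,v)=\xi^\top F(u,v)$, and

$$\bar H(\xi)=\min_u\max_vH=\max_v\min_uH=\|\xi_D\|-\sum_{i=1}^m\nu_i\|\xi_{A_i}\|.$$

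The Isaacs equation and its boundary condition are

$$\bar H(\nabla V(\mathbf x))=0,\qquad \mathbf x\in\mathcal X\setminus\mathcal C_1, \tag{5a}$$

$$V(\mathbf x)=\theta_1h(x_{A_1})+V^{(2)}(\mathbf x_{2:m}),\qquad \mathbf x\in\partial\mathcal C_1. \tag{5b}$$

## IV. Main Results

### A. Three Properties of the Optimization Problem

We first replace the constraints of (P) by a parameter set that does not depend on the state.

**Lemma 1.** There is a continuous matrix-valued function $M$ on $\mathcal U^{2m}$ such that, for every $\mathbf x$,

$$\mathcal A(\mathbf x)=\{M(w,d)\,\mathbf x:\ w,d\in\mathcal U^m\}.$$

A nondegenerate $\mathbf p\in\mathcal A(\mathbf x)$ is obtained from

$$w_i=\frac{p_i-x_{A_i}}{\nu_i\ell_i},\qquad d_i=\frac{p_i-p_{i-1}}{\|p_i-p_{i-1}\|}. \tag{6}$$

Moreover, $\mathcal S(\mathbf x)$ is nonempty and $V$ is locally Lipschitz.

*Proof.* Given $(w,d)$, set $p_0=x_D$ and $\tau_0=0$, and consider the equations

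$$p_i=x_{A_i}+\nu_i\tau_iw_i,\qquad \tau_i=\tau_{i-1}+d_i^\top(p_i-p_{i-1}),\qquad i\in[m]. \tag{7}$$

Substituting the first into the second gives

$$(1-\nu_id_i^\top w_i)\,\tau_i=\tau_{i-1}+d_i^\top(x_{A_i}-p_{i-1}).$$

The coefficient on the left is at least $1-\nu_i>0$. Solving for $i=1,\dots,m$ in turn yields a unique solution, which is linear in $\mathbf x$ with coefficients continuous in $(w,d)$. Write it as $\mathbf p=M(w,d)\mathbf x$. It is feasible because $\|p_i-x_{A_i}\|\le\nu_i|\tau_i|\le\nu_i\ell_i$.

Conversely, any feasible $\mathbf p$ solves (7) with $\tau_i=\ell_i$ and with $(w,d)\in\mathcal U^{2m}$ given by (6), where $0/0$ is read as $0$.

Thus $V(\mathbf x)=\min_{w,d}f(M(w,d)\mathbf x)$, and the minimum is attained by compactness. Since $M$ is bounded and $f$ is $C^1$, the functions $\mathbf x\mapsto f(M(w,d)\mathbf x)$ share a Lipschitz constant on each ball. Their minimum has the same constant. ∎

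The next lemma is the only place where the form of the policies matters. Note the minus sign in its second inequality.

**Lemma 2.** Let $\mathbf x$ be any state, let $\mathbf p\in\mathcal S(\mathbf x)$, and define $(u^\star,v^\star)$ by (4). For all $u\in\mathcal U^m$, $v\in\mathcal U$, and sufficiently small $s>0$,

$$V\big(\mathbf x+sF(u^\star,v)\big)\le V(\mathbf x),\qquad V\big(\mathbf x-sF(u,v^\star)\big)\le V(\mathbf x).$$

*Proof.* It suffices to show that $\mathbf p$ is feasible at both displaced states. The state enters the $i$-th constraint only through $\|p_i-x_{A_i}\|/\nu_i$ on the left and the term $\|p_1-x_D\|$ on the right.

At the first displaced state, the left side either is still zero or has decreased by exactly $s$. The right side is nonnegative and has decreased by at most $s$.

At the second, the right side has increased by exactly $s$, and the left side by at most $s$. ∎

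Lastly, we show that two consecutive captures are not planned at the same point.

**Lemma 3.** If $n\ge2$ and $\mathbf x\in\mathcal X\setminus\mathcal C_1$, then every $\mathbf p\in\mathcal S(\mathbf x)$ is nondegenerate.

*Proof.* If $p_1=x_D$, the first constraint gives $x_{A_1}=p_1=x_D$, and $h(p_1)>0$ puts $\mathbf x$ in $\mathcal C_1$. Hence $p_1\neq p_0$, and every $\ell_k$ is positive.

Suppose that $p_k=p_{k-1}$ for some $k\ge2$. Since $h(p_k)>0$ and $\mathcal T\neq\emptyset$, the point $p_k$ does not minimize the convex function $h$, so $\nabla h(p_k)\ne0$. As $n\ge2$, there is a unit vector $\eta$ orthogonal to $p_k-x_{A_k}$, and we choose its sign so that $\nabla h(p_k)^\top\eta\le0$. After adding a small positive multiple of $-\nabla h(p_k)$ and normalizing, we have

$$\nabla h(p_k)^\top\eta<0,\qquad c:=\nu_k^2\ell_k-(p_k-x_{A_k})^\top\eta>0.$$

Replace $p_k$ by $p_k+\varepsilon\eta$ with $\varepsilon>0$ small. This lowers $f$. It increases $\ell_k$ by $\varepsilon$ and, by the triangle inequality, decreases no other $\ell_j$. Hence only the $k$-th constraint could fail. It does not, because

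$$\nu_k^2(\ell_k+\varepsilon)^2-\|p_k+\varepsilon\eta-x_{A_k}\|^2\ge2c\varepsilon-\varepsilon^2>0.$$

This contradicts the optimality of $\mathbf p$. ∎

### B. Proof of Equilibrium

The following is [12, Theorem 2], with the qualifications announced in Section I. Part 2 needs neither uniqueness of the minimizer nor membership in $\mathcal X$.

**Theorem 1.** For the game of Section II, the following statements hold.

1) The function $V$ satisfies (5b). Let $\mathbf x\in\mathcal X\setminus\mathcal C_1$ and $\mathcal S(\mathbf x)=\{\mathbf p\}$. If $n=1$, assume also that $\mathbf p$ is nondegenerate. Then $V$ is continuously differentiable at $\mathbf x$ in the sense of (1), it satisfies (5a) there, and

$$H(\nabla V(\mathbf x),u^\star,v)\le0\le H(\nabla V(\mathbf x),u,v^\star)\qquad\text{for all }u\in\mathcal U^m,\ v\in\mathcal U. \tag{8}$$

2) Let $\mathbf x^0$ be any state. Then $J\le V(\mathbf x^0)$ on every play in which $A$ follows $\gamma_A^\star$, and $J\ge V(\mathbf x^0)$ on every play in which $D$ follows $\gamma_D^\star$. In particular, (3) holds whenever the pairs involved are admissible, and its middle term equals $V(\mathbf x^0)$.

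*Proof. Boundary condition.* Suppose that $x_{A_1}=x_D$, as is the case on $\partial\mathcal C_1$. Since $\nu_1<1$, the first constraint forces $p_1=x_D$. The remaining constraints are then those of the second phase. Hence the equality in (5b) holds whenever $x_{A_1}=x_D$.

*Differentiability.* For each state $\mathbf y$, choose $\mathbf p(\mathbf y)\in\mathcal S(\mathbf y)$. By Lemma 1, these points stay bounded as $\mathbf y\to\mathbf x$. Since the constraints, $f$, and $V$ are continuous, every limit point lies in $\mathcal S(\mathbf x)$. Therefore

$$\mathbf p(\mathbf y)\to\mathbf p\quad\text{as }\mathbf y\to\mathbf x. \tag{9}$$

Let $M_{\mathbf y}$ be the matrix $M(w,d)$ that (6) assigns to $\mathbf p(\mathbf y)$. The point $\mathbf p$ is nondegenerate, by Lemma 3 or by assumption, so (9) gives $M_{\mathbf y}\to M_{\mathbf x}$.

For $\mathbf y,\mathbf z$ near $\mathbf x$, Lemma 1 gives $V(\mathbf z)\le f(M_{\mathbf y}\mathbf z)$, with equality when $\mathbf z=\mathbf y$. Hence

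$$f(M_{\mathbf y}\mathbf y)-f(M_{\mathbf y}\mathbf z)\ \le\ V(\mathbf y)-V(\mathbf z)\ \le\ f(M_{\mathbf z}\mathbf y)-f(M_{\mathbf z}\mathbf z).$$

By the mean value theorem, both bounds equal $\xi^\top(\mathbf y-\mathbf z)+o(\|\mathbf y-\mathbf z\|)$ as $\mathbf y,\mathbf z\to\mathbf x$, where $\xi=M_{\mathbf x}^\top\nabla f(\mathbf p)$. This is (1).

*Isaacs equation.* In both inequalities of Lemma 2, subtract $V(\mathbf x)$, divide by $s$, and let $s\downarrow0$. The result is (8). It implies $\min_u\max_vH\le0\le\max_v\min_uH$, which is (5a).

*Equilibrium.* Along a play, let $W_i(t)=V^{(i)}(\mathbf x_{i:m}(t))$. The boundary condition gives $W_i(t_i)=\theta_ih(x_{A_i}(t_i))+W_{i+1}(t_i)$. Each $W_i$ is Lipschitz on $[t_{i-1},t_i]$ by Lemma 1, so telescoping yields

$$J-V(\mathbf x^0)=\sum_{i=1}^m\int_{t_{i-1}}^{t_i}\dot W_i(t)\,dt. \tag{10}$$

Fix a phase and drop its index. At almost every $t$, the derivative $\dot W(t)$ exists and (2) holds. Since $V$ is locally Lipschitz, at such a time

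$$W(t\pm s)=V\big(\mathbf x(t)\pm sF(u(t),v(t))\big)+o(s).$$

If $u(t)=u^\star$, Lemma 2 gives $W(t+s)\le W(t)+o(s)$, so $\dot W(t)\le0$. If $v(t)=v^\star$, it gives $W(t-s)\le W(t)+o(s)$, so $\dot W(t)\ge0$. Substituting in (10) proves part 2. ∎

**Remark 1.** The derivation of (8) is valid at any point where $V$ is differentiable, and for any minimizer there. Since (8) says that $u^\star$ minimizes and $v^\star$ maximizes $H$, it gives

$$\nabla_{x_{A_i}}V=-\|\nabla_{x_{A_i}}V\|\,u_i^\star,\qquad \nabla_{x_D}V=\|\nabla_{x_D}V\|\,v^\star. \tag{11}$$

Thus (4) agrees with the normalized-gradient controls of [12] wherever those are defined.

**Remark 2.** Let $\mathcal R$ be the interior of the set of states covered by the differentiability statement in part 1. On $\mathcal R$, the function $V$ is of class $C^1$, and $\gamma_D^\star$ is continuous by (9). Carathéodory's existence theorem then lets $D$ follow $\gamma_D^\star$, locally in $\mathcal R$, against any measurable attacker control.

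If the four hypotheses invoked in [12] do hold at the unique minimizer for such a state $\mathbf x$, then $\mathbf x\in\mathcal R$. Indeed, they make the Karush–Kuhn–Tucker pair locally unique at nearby states [13, Theorem 3.2.2]. By (9) and the independence of the constraint gradients, every minimizer at a nearby state, together with its multiplier, must be that pair. So Theorem 1 also gives the neighborhood conclusion whenever the argument of [12] applies.

## V. Examples

This section shows that the qualifications in Theorem 1 come from the game itself. It is not needed for the proof. Throughout, $e$ is the first coordinate vector.

**Example 1 (the capture set).** Let $m=1$, $\theta_1=1$, and $h(z)=e^\top z$. Minimizing $h$ over the Apollonius ball $\mathcal A(\mathbf x)$ gives

$$V(\mathbf x)=\frac{e^\top(x_{A_1}-\nu_1^2x_D)-\nu_1\|x_{A_1}-x_D\|}{1-\nu_1^2}.$$

This function is not differentiable on $\mathcal C_1$, although $\mathcal C_1\subset\mathcal X$ and the minimizer is unique there.

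**Example 2 (dimension one).** Let $n=1$, $m=2$, $h(z)=z$, $\nu_1=\nu_2=1/2$, $\theta=(3/4,1/4)$, and $\mathbf x=(4,y,1)$ with $y$ near $4$. The first constraint says that $p_1\in[3,7]$. For such $p_1$, the least feasible $p_2$ is $\min\{2y+1-2p_1,\ (2y+1)/3\}$. The resulting cost is strictly increasing in $p_1$. Hence the minimizer is unique, it has $p_1=3$, and

$$V=\frac94+\frac14\min\Big\{2y-5,\ \frac{2y+1}{3}\Big\}.$$

At $y=4$, the state lies in $\mathcal X\setminus\mathcal C_1$ and $\mathcal S(\mathbf x)=\{(3,3)\}$. Yet the one-sided derivatives of $V$ in $y$ are $1/2$ and $1/6$.

**Example 3 (neighborhoods and trajectories).** Let $n=m=2$, $h(z)=\|z\|^2-1/4$, $\nu_1=\nu_2=1/3$, and $\theta=(1/6,5/6)$. For $0\le s\le1$, put

$$\mathbf x^s=\big(5e,\ (5-s/3)e,\ (s-3)e\big),\qquad \bar{\mathbf p}=(5e,e).$$

*(a) Part 1 of Theorem 1 applies at $\mathbf x^0$.* Let $Q=\|p_1\|^2+5\|p_2\|^2=6f+3/2$, $a=\|p_1+3e\|$, and $b=\|p_2-p_1\|$. Expanding the squares verifies that

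$$\tfrac{24}{5}(Q-30)=\tfrac{3}{10}\|p_1+10p_2-15e\|^2+\tfrac12(a-2b)^2+\big[(a+b)^2-9\|p_2-5e\|^2\big].$$

The bracket is nonnegative on $\mathcal A(\mathbf x^0)$, and $\bar{\mathbf p}$ is feasible with $Q=30$. Hence every minimizer has $Q=30$, has $a=2b$, and is of the form

$$\mathbf p^\delta=(5e-10\delta,\ e+\delta),\qquad\delta\in\mathbb R^2.$$

For such points, $Q=30$ means $6e^\top\delta=7\|\delta\|^2$, while $a=2b$ means $e^\top\delta=2\|\delta\|^2$. Together these force $\delta=0$. Thus $\mathcal S(\mathbf x^0)=\{\bar{\mathbf p}\}$ and $\mathbf x^0\in\mathcal X\setminus\mathcal C_1$.

*(b) For $0<s\le1$, we have $V(\mathbf x^s)<V(\mathbf x^0)$.* Take a small $\delta\ne0$ on the circle $6e^\top\delta=7\|\delta\|^2$, so that $f(\mathbf p^\delta)=V(\mathbf x^0)$. At $\mathbf x^s$, the point $\mathbf p^\delta$ satisfies the first constraint strictly. By Taylor expansion, the slack in the second is

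$$\begin{aligned}&\|(8-s)e-10\delta\|+\|4e-11\delta\|-\|(12-s)e-3\delta\|\\&\qquad=\frac s8\Big(\frac{50}{8-s}-\frac{3}{12-s}\Big)\|\delta\|^2+O(\|\delta\|^4),\end{aligned}$$

which is positive for small $\delta$. Scaling $\mathbf p^\delta$ slightly toward the origin therefore keeps it feasible and lowers $f$.

*(c) For small $s>0$, $V$ is not differentiable at $\mathbf x^s$.* Suppose that it is, and take $\mathbf p\in\mathcal S(\mathbf x^s)$. By (9), $\mathbf p$ is close to $\bar{\mathbf p}$, so the first constraint is strict. Small displacements of $A_1$ then cannot increase $V$, and hence $\nabla_{x_{A_1}}V=0$.

The function $V+1/4$ is homogeneous of degree two and positive at $\mathbf x^s$, so $\nabla V\ne0$. By Remark 1, $\bar H(\nabla V)=0$. It follows that both $\nabla_{x_D}V$ and $\nabla_{x_{A_2}}V$ are nonzero. By reflection symmetry they are parallel to $e$, so (11) places $p_1$ and $p_2$ on the axis $\mathbb Re$.

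For points on this axis near $\bar{\mathbf p}$, the slack in the second constraint does not depend on $s$. Thus $\mathbf p\in\mathcal A(\mathbf x^0)$, which contradicts (b). Hence uniqueness of the minimizer does not imply differentiability on a neighborhood, as the argument in [12] would have it.

*(d) The defender cannot always follow $\gamma_D^\star$.* From $\mathbf x^0$, let the attackers use the constant feedback $u_1=0$, $u_2=-e$. After a time $s\in(0,1]$, either the state is $\mathbf x^s$, or $D$ is farther than $8-s$ from $5e$. In the second case, $\bar{\mathbf p}$ satisfies both constraints strictly and can be scaled toward the origin. Together with (b), this shows that $V$ has dropped below $V(\mathbf x^0)$, whatever $D$ does.

On the other hand, the proof of Theorem 1 shows that $V$ cannot decrease while $D$ follows $\gamma_D^\star$. This strategy pair therefore generates no trajectory. Under any weaker notion of solution that supplies one, $V$ would decrease along it. Admissibility in (3) is thus a real hypothesis.

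## VI. Conclusion

In this paper, we have verified the geometric solution of [12] by elementary means, under the qualifications stated in Theorem 1. A linear description of the feasible set gives differentiability. The triangle inequality, applied forward and backward in time, gives the Isaacs equation and the saddle-point inequalities for admissible pairs. We have not determined what the defender can guarantee from states, such as that of Example 3, where its geometric policy may fail to generate a trajectory. That question is left for future work.
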